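# Limits of Sufficient Dimension Reduction Under General Missingness at Random

Claude

*Autonomous unpublished manuscript*

Li and Lu (2008) showed that sliced inverse regression with missing predictors needs no complete cases when missingness depends only on variables that are always observed. This article examines whether their result extends to the general form of missing at random (MAR). It does not. We construct a known MAR mechanism that omits each of $p$ predictors with probability $O(p^{-1/2})$, whatever the data, yet leaves the recorded values independent of the sufficient predictors. The linearity condition holds and the predictor covariance is well conditioned.

We also bound the minimax risk under linearity, bounded fourth moments, and nondegeneracy conditions. Suppose a known mechanism omits each predictor with probability at most $\varepsilon\ge 300/p$ and gives a complete case with probability at least $\pi_0$. For the worst such MAR mechanism, the minimax squared error is of order
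$$(1\wedge p/n)+(1\wedge\varepsilon^2p)\{1\wedge p/(n\pi_0)\},$$
apart from a logarithmic gap in one intermediate range. The upper bound holds without MAR.

KEY WORDS: Central subspace; Minimax lower bound; Missing at random; Positivity; Sliced inverse regression.

## 1. INTRODUCTION

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by linear combinations $\Gamma^TX$ such that $Y\perp\!\!\!\perp X\mid\Gamma^TX$. The smallest possible span of $\Gamma$, when it exists, is the central subspace $\mathcal S_{Y|X}$, and its dimension $d$ is the structural dimension (Cook 1998). Under a linearity condition, sliced inverse regression (SIR; Li 1991) finds directions in this subspace from the covariance of $X$ and the means of $X$ within slices of $Y$.

None of these moments involves more than two predictors. Li and Lu (2008, sec. 2.5) used this fact to build a marginal estimator, which weights each predictor and each pair by its own inverse probability of being observed. The estimator is $\sqrt n$-consistent and does not rely on complete cases. It assumes that missingness depends only on the response and on predictors that are never missing. In their discussion, Li and Lu point out that MAR in the sense of Rubin (1976) is more general, since it also permits dependence on whichever other predictors happen to be observed.

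In this article we ask what can be achieved under this general form of MAR, with the mechanism known exactly. There are two main results. First, a missing rate of order $p^{-1/2}$ can conceal the sufficient predictors entirely, so that neither $\mathcal S_{Y|X}$ nor $d$ is identified. The mechanism that does this visits the predictors in a fixed order and bases each decision on values already recorded. Second, under the conditions of Section 2.1, we bound the worst-case minimax risk in terms of $n$, $p$, the missing rate $\varepsilon\ge300/p$, and the complete-case probability $\pi_0$. The bounds agree up to constants outside one range, where they differ by at most a logarithm. When $\varepsilon^2p\ge\log(en)$, discarding all incomplete subjects is rate optimal in the worst case.

Work on general MAR usually bounds the complete-case probability away from zero. This is so for inverse weighting (Sun and Tchetgen Tchetgen 2018) and for the nonparametric rates of Chérief-Abdellatif and Näf (2026) and Zou, Hu, Kremling, and Näf (2026). Xu, Testa, Lei, and Roeder (2025, remark 2) note that weaker positivity can suffice for targets involving few variables. Our results show that under general MAR, observing each pair with probability near one is not enough, and they quantify the loss.

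The closest lower bounds concern an adversary who inspects values before erasing them. In that model, Liu, Park, Rekatsinas, and Tzamos (2021) showed that the error in estimating a mean grows as $\varepsilon\sqrt p$. Diakonikolas, Diakonikolas, Kane, Lee, and Pittas (2025) showed that linear regression breaks down at $\varepsilon\asymp p^{-1/2}$. Caramanis, Kalavasis, and Kouridakis (2026) treat nonignorable masking of a fraction of the subjects. The scale $\varepsilon\sqrt p$ is therefore familiar. What is new is that a single known MAR mechanism produces it, together with the dependence of the risk on $\pi_0$. The obstruction also differs from that of Robins and Ritov (1997), which disappears when the mechanism is known and used.

Section 2 states the results, Section 3 describes the construction, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. SLICED INVERSE REGRESSION UNDER GENERAL MAR

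### 2.1 The Regression Model

Fix $d\ge1$, $\kappa\ge1$, and a partition of the real line into $H\ge d+1$ nonempty slices. Let $\iota(Y)\in\{0,1\}^H$ be the vector of slice indicators, and put
$$\Sigma=\operatorname{Cov}(X),\qquad B=\Sigma^{-1}\operatorname{Cov}\{X,\iota(Y)\}.$$
Let $\mathcal M$ be the class of laws of $(X,Y)$ satisfying the following conditions.

(i) $\mathcal S_{Y|X}$ exists and has dimension $d$. For a basis $\Gamma$ of it, $E(X\mid\Gamma^TX)$ is affine in $\Gamma^TX$.

(ii) $E(v^TX)^4\le\kappa$ and $\operatorname{Var}(v^TX)\ge1/\kappa$ for every unit vector $v$.

(iii) The $d$th singular value of $B$ is at least $1/\kappa$.

The linearity condition in (i) gives $\operatorname{Span}(B)\subseteq\mathcal S_{Y|X}$ (Li 1991), and (iii) gives equality. The loss is $\|\hat P-P\|_F^2$, where $P$ and $\hat P$ are the orthogonal projections onto $\mathcal S_{Y|X}$ and its $d$-dimensional estimate. Unless called absolute, positive constants $c$ and $C$ depend only on $(d,H,\kappa)$.

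### 2.2 Missingness Mechanisms

Let $R\in\{0,1\}^p$ mark the observed predictors $X_R$. The data are $n$ independent copies of $(Y,R,X_R)$. A mechanism is a kernel $\pi(r\mid x,y)=\Pr(R=r\mid X=x,Y=y)$. It is *MAR* if, for every $r$, this is a function of $(x_r,y)$ only.

Call a mechanism *ordered* if each $R_j$ is a function of $Y$, the values recorded among $X_1,\dots,X_{j-1}$, and a random seed independent of the data. These are special cases of the sequential mechanisms of Robins and Gill (1997). They are MAR, because for a fixed seed, changing an unrecorded value changes no decision.

For $0<\varepsilon\le1$ and $0\le\pi_0\le1$, let $\Pi(\varepsilon,\pi_0)$ consist of all mechanisms, MAR or not, such that for every $j$, $x$, and $y$,
$$\Pr(R_j=0\mid x,y)\le\varepsilon,\qquad \pi(\mathbf 1\mid x,y)\ge\pi_0. \tag{1}$$

Under (1), each pair is observed with conditional probability at least $1-2\varepsilon$. Suppose that $\varepsilon\le1/4$ and that $\pi$ is known and depends only on always-observed variables. Then the marginal weights of Li and Lu estimate each moment needed for SIR without bias and with variance at most $2\kappa/n$. The risk is thus $O(p^2/n)$, even if $\pi_0=0$. This is the benchmark for what follows.

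### 2.3 Complete Concealment of the Central Subspace

**Theorem 1.** Let $d\ge1$ and $D\ge6$ be integers, and let $p\ge200dD^2$. There exist an ordered mechanism in $\Pi(1/D,0)$, a density for $X$ satisfying (ii) with an absolute $\kappa$, and orthonormal vectors $\Gamma=(a_1,\dots,a_d)$ with the following properties.

1. $U=\Gamma^TX$ is uniform on $[-1,1]^d$, $E(X\mid U)=\Gamma U$, and $U$ is independent of $(R,X_R)$. Every response with $Y\perp\!\!\!\perp X\mid U$ is also independent of $(R,X_R)$.
2. For each $I\subseteq\{1,\dots,d\}$ there is a categorical response with central subspace $\operatorname{Span}(a_i:i\in I)$. The linearity condition holds for it, and population SIR on the full data recovers this subspace exactly. All $2^d$ regressions give the same law of $(Y,R,X_R)$.

**Remark 1.** Part 1 includes the noiseless linear model $Y=a_1^TX$. Part 2 shows that no procedure can distinguish among the structural dimensions $0,1,\dots,d$. Now modify the mechanism to record everything with probability $\pi_0$. The sample laws in part 2 remain within total variation distance $n\pi_0$, since they agree when no subject is selected for complete recording.

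### 2.4 A Corrected Available-Case Estimator

The estimator for the upper bound uses complete cases only to estimate the bias of an available-case analysis. Let $\tilde X=(X^T,\iota(Y)^T)^T$, $\Phi=E(\tilde X\tilde X^T)$, and $M=\{j\le p:R_j=0\}$. For a unit vector $v\in\mathbb R^{p+H}$, define
$$\alpha_v=\Big(\sum_{j\notin M}v_j\tilde X_j\Big)^2\,1\Big\{\sum_{j\in M}|v_j|\le1\Big\}$$
if $\varepsilon^2p\le1$, and $\alpha_v=0$ otherwise. Put
$$\beta_v=(v^T\tilde X)^2-E(\alpha_v\mid X,Y).$$
Because $\pi$ is known, $\beta_v$ can be computed for a complete case. Set
$$Q_v=\begin{cases}\alpha_v,&n\pi_0\le p,\\[2pt] \alpha_v+\dfrac{1\{R=\mathbf 1\}}{\pi(\mathbf 1\mid X,Y)}\,\beta_v,&n\pi_0>p.\end{cases}\tag{2}$$
The second line belongs to the augmented inverse probability weighted class of Robins, Rotnitzky, and Zhao (1994). We combine it with the median-of-means method (see Lugosi and Mendelson 2019), as follows.

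1. Choose a $1/4$-net $\mathcal N$ of the unit sphere in $\mathbb R^{p+H}$ with at most $9^{p+H}$ points.
2. Form $k=4(p+H)+1$ disjoint groups of $\lfloor n/k\rfloor$ subjects. For $v\in\mathcal N$, let $\hat Q_v$ be the median of the group means of $Q_v$. If $n<k$, stop and return any subspace.
3. Find a symmetric $\hat\Phi$ minimizing $\max_{v\in\mathcal N}|v^T\hat\Phi v-\hat Q_v|$.
4. Compute $\hat B$ from $\hat\Phi$, using a generalized inverse if necessary. Return the span of its $d$ leading left singular vectors.

### 2.5 The Minimax Rate

With the convention $p/0=\infty$, write
$$\Psi=(1\wedge\varepsilon^2p)\Big(1\wedge\frac p{n\pi_0}\Big),\qquad 
\ell=\begin{cases}1,&n\pi_0\le1,\\ \log(e/\pi_0),&n\pi_0>1.\end{cases}$$
Note that $1\le\ell\le\log(en)$.

**Theorem 2.**

1. For every known $\pi\in\Pi(\varepsilon,\pi_0)$, MAR or not, the estimator of Section 2.4 satisfies
$$\sup_{\mathcal M}E\|\hat P-P\|_F^2\le C\{(1\wedge p/n)+\Psi\}.$$
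2. Suppose that $p\ge4d$, $\varepsilon p\ge300$, and $\kappa$ exceeds a constant depending only on $d$. There is an ordered mechanism in $\Pi(\varepsilon,\pi_0)$ such that, for every $n$ and every estimator that may use this mechanism,
$$\sup_{\mathcal M}E\|\hat P-P\|_F^2\ge c\big[(1\wedge p/n)+\{\Psi\wedge(\varepsilon^2p/\ell)\}\big].$$

The bounds agree up to constants if $n\pi_0\le1$, or $n\pi_0\ge p\ell$, or $\varepsilon^2p\ge\ell$. Otherwise they differ by a factor of at most $C\ell$.

**Remark 2.** Under the conditions of part 2, the worst-case minimax risk has the following orders.

| Regime | Order of the risk |
|---|---|
| $n\pi_0\le1$ | $1\wedge(p/n+\varepsilon^2p)$ |
| $n\pi_0\ge p\ell$ | $(p/n)\{1+(1\wedge\varepsilon^2p)/\pi_0\}$ |
| $\varepsilon^2p\ge\ell$ | $1\wedge p/(n\pi_0)$ |

These orders are the same whether the worst case is taken over ordered mechanisms, MAR mechanisms, or all known mechanisms satisfying (1). The first row shows that the missing rate $p^{-1/2}$ in Theorem 1 has the smallest possible order. In the second row, the full-data rate is retained exactly when $\pi_0\gtrsim1\wedge\varepsilon^2p$. In the third, the incomplete subjects cannot improve the rate.

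**Remark 3.** Fix $\varepsilon\le1/4$ and let $\pi_0=(1-\varepsilon)^p$, the complete-case probability under independent deletion. For large $p$, the risk in part 2 stays above a constant for all $n\le(1-\varepsilon)^{-p}$. Under the form of MAR used by Li and Lu, $n\gg p^2$ suffices for consistency.

### 2.6 A Condition Under Which Marginal Weighting Extends

Marginal weighting does extend to general MAR under a stronger kind of positivity. For $J\subseteq\{1,\dots,p\}$, define
$$\lambda_J=\Pr(R_J=\mathbf 1\mid X,Y,R_{-J}).$$

**Proposition 1.** Suppose that $\pi$ is known and MAR, and that $\lambda_J\ge\lambda>0$ almost surely whenever $|J|\le2$. Then the weights $1\{R_J=\mathbf 1\}/\lambda_J$ are observable. For a law in $\mathcal M$, SIR based on the weighted moments has risk at most $Cp^2/(n\lambda)$.

The difference from (1) is that $\lambda_J$ also conditions on the other missingness indicators.

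## 3. CONSTRUCTION OF THE EXAMPLES

We use auxiliary predictors to tell the mechanism which informative predictor to omit. This raises two difficulties. The auxiliary predictors must be almost fully observed while revealing nothing beyond that instruction. In addition, (1) must hold at every $x$, including points where the instructions always name the same predictor.

The first difficulty is resolved by additive secret sharing (Ito, Saito, and Nishizeki 1987).

**Lemma 1.** Let $k\ge6$ and let $\mathbb G$ be a finite abelian group. There are maps $\delta_1,\dots,\delta_k:\mathbb R^{k-1}\to\mathbb G$ and, for each table $T\in\mathbb G^k$, a density for $A\in\mathbb R^k$ such that:

(a) $\delta_l(A_{-l})=T_l$ almost surely;

(b) the law of $A_{-l}$ depends on $T$ only through $T_l$;

(c) any four coordinates of $A$ are independent $N(0,1)$.

We say that $A$ *stores* $T$. For the second difficulty, the mechanism checks its instruction against an inverse table. It consults that table through a random shift and a one-time pad. This device comes from Feige, Kilian, and Naor (1994) and is closely related to symmetrically private information retrieval (Gertner, Ishai, Kushilevitz, and Malkin 2000).

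Let $L>D\ge6$. A *block* consists of auxiliary groups $A^{(1)}\in\mathbb R^D$, $A^{(2)}\in\mathbb R^L$, and $A^{(3)}\in\mathbb R^L$, followed by $z\in\mathbb R^L$. The last three vectors are indexed by $\mathbb Z_L$. The decoding maps for the auxiliary groups take values in $\mathbb Z_L$, $\mathbb Z_L^L$, and $\mathbb Z_L$, respectively. The *block mechanism* draws independent uniform seeds $\omega\in\{1,\dots,D\}\subset\mathbb Z_L$ and $\zeta\in\mathbb Z_L$. It records every coordinate except as follows.

1. Omit $A^{(1)}_\omega$, and decode $J=\delta_\omega(A^{(1)}_{-\omega})$.
2. Omit $A^{(2)}_\zeta$, and decode $b=\delta_\zeta(A^{(2)}_{-\zeta})$.
3. Omit $A^{(3)}_{\zeta+J}$, and decode $b'=\delta_{\zeta+J}(A^{(3)}_{-(\zeta+J)})$.
4. Omit $z_J$ if $b_J-b'=\omega$.

**Lemma 2.** The block mechanism is ordered. At every input, it omits each coordinate with probability at most $1/D$.

Moreover, let $q$ be a probability vector on $\mathbb Z_L$ with $\max_jq_j\le1/D$. There is a density $\Lambda_q$ for $A=(A^{(1)},A^{(2)},A^{(3)})$ under which any four coordinates are independent $N(0,1)$ and, for every $z$:

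(a) exactly one coordinate $z_J$ of $z$ is omitted, and $J\sim q$;

(b) given $J$, the law of the pattern and recorded values of $A$ depends on neither $q$ nor $z$.

Since $q$ may be chosen as a function of $z$, one fixed MAR mechanism can imitate many nonignorable ones. This differs from the MAR counterpart of Molenberghs, Beunckens, Sotto, and Kenward (2008), which changes the law of the original variables. Here that law is kept and variables are added. Using many blocks, we can hide an entire linear combination.

**Lemma 3.** Let $D\ge6$, $L=8D$, $m\ge1$, and $s=(m/L)^{1/2}$. Apply the block mechanism independently to $m$ blocks, which together have $25mD$ coordinates. Let $a$ be the unit vector equal to $(mL)^{-1/2}$ on the $z$-coordinates and zero elsewhere. There is a Markov kernel $K_h$, $h\in\mathbb R$, such that for $V\sim K_h$:

(a) $a^TV=h$, and $V^\circ=V-ha$ has mean zero and a density on $a^\perp$;

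(b) $E(v^TV^\circ)^2\ge1$ and $E(v^TV^\circ)^4\le C_0$ for every unit $v\perp a$, with $C_0$ absolute;

(c) the law of $(R,V_R)$ is the same for all $h\in[-s,s]$.

With $D\asymp1/\varepsilon$ and $mD\asymp p$, the concealed range is $s\asymp\varepsilon\sqrt p$.

## 4. DISCUSSION

The restriction that Li and Lu place on MAR is what allows their marginal estimator to dispense with complete cases. Without it, even a known mechanism and a vanishing missing rate do not ensure identification. Some further assumption, such as that of Proposition 1, is needed.

The results concern the worst case. The predictor laws are artificial, and the numerical constants are large. These laws are not elliptical, so better rates may be possible for normal or elliptical predictors. The estimator of Section 2.4 uses an exponentially large net and serves only to establish the rate. It needs the mechanism when $n\pi_0>p$, and we have not analyzed the effect of estimating it.

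Two ranges remain open. One is the logarithmic gap when $1<n\pi_0<p\ell$ and $\varepsilon^2p<\ell$. The other is $1/2<\varepsilon p<300$. For $\varepsilon p\le1/2$, the union bound allows $\pi_0=1/2$, and Theorem 2 gives the full-data rate.

## APPENDIX: PROOFS

We use the following observation twice.

(F) If $X$ has a density and $\gamma^TX$ is almost surely a function of the projection $P_{\mathcal T}X$ onto a subspace $\mathcal T$, then $\gamma\in\mathcal T$.

Otherwise $(P_{\mathcal T}X,\gamma^TX)$ would have a density on $\mathcal T\times\mathbb R$ and yet be concentrated on a graph.

### Proof of Lemma 1

Generate an array $(E_{il})_{i\ne l}$ with independent columns, column $l$ being uniform on $\mathbb G^{k-1}$ subject to $\sum_{i\ne l}E_{il}=T_l$. Any proper subset of the entries of a column is independent and uniform.

Partition $\mathbb R$ into $|\mathbb G|^{k-1}$ intervals of equal normal probability, labeled by $\mathbb G^{k-1}$. Given the array, draw the $A_i$ independently from $N(0,1)$ restricted to the interval labeled by row $i$. Let $\delta_l$ read the labels and add the entries of column $l$. This proves (a).

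Deleting row $l$ removes an entry from every column other than $l$, which proves (b). Keeping four rows deletes at least two, and so removes an entry from every column. The four rows are therefore independent and uniform, which proves (c). ∎

### Proof of Lemma 2

Each decision uses only the seeds and earlier recorded values, so the mechanism is ordered.

Fix an arbitrary input. Then $J=J(\omega)$, $b=b(\zeta)$, and $b'=b'(\zeta+J)$. Each of the indices $\omega$, $\zeta$, and $\zeta+J(\omega)$ is uniform, so each auxiliary coordinate is omitted with probability at most $1/D$. The coordinate $z_j$ is omitted only if
$$\omega=b(\zeta)_j-b'(\zeta+j).$$
For fixed $j$ and $\zeta$, at most one $\omega$ satisfies this equation. Hence this probability is also at most $1/D$.

To define $\Lambda_q$, we use systematic sampling (Madow 1949). Cut a circle of circumference one into half-open arcs of lengths $q_j$. Choose a uniform point $u$, and let $f(i)$ be the label of the arc containing $u+i/D$, for $i=1,\dots,D$. No arc contains two of these points, so $f$ is injective. Also $f(i)\sim q$ for each $i$.

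Let $g=f^{-1}$ on the range of $f$, and $g=0$ elsewhere. Draw $\rho$ uniformly from $\mathbb Z_L^L$, independently of $f$. Given $(f,\rho)$, let the three auxiliary groups independently store the tables
$$T^{(1)}_i=f(i),\qquad T^{(2)}_l=\big(g(j)+\rho_{l+j}\big)_{j\in\mathbb Z_L},\qquad T^{(3)}_l=\rho_l.$$
By Lemma 1, $A$ has a density and any four of its coordinates are independent $N(0,1)$.

The mechanism decodes $J=f(\omega)$ and finds $b_J-b'=g(J)=\omega$. This proves (a).

By Lemma 1(b), given $(f,\rho,\omega,\zeta)$, the law of the record of $A$ depends only on $(\omega,\zeta,J,b,b')$. Here $b'=b_J-\omega$. Given $(\omega,\zeta)$, $J$ has law $q$. Given $(f,\omega,\zeta)$, the pad $\rho$ makes $b$ uniform. Thus $(\omega,\zeta,b)$ is uniform and independent of $J$, which proves (b). ∎

### Proof of Lemma 3

Put $t=h/s$ if $|h|\le s$, and $t=0$ otherwise. Work first in the space $\mathbb R^{mL}$ of $z$-coordinates, with basis vectors $e_{ij}$, where $i$ indexes blocks. Let $G$ have independent coordinates with density $e^{-|x|}/2$. Independently, let $I_1,\dots,I_m$ be independent and uniform on $\mathbb Z_L$. Set
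$$\Xi=G+t\sum_{i=1}^me_{iI_i}.$$
Given $\Xi$, the $I_i$ are independent, with probabilities
$$q_{ij}=\frac{\exp(|\Xi_{ij}|-|\Xi_{ij}-t|)}{\sum_l\exp(|\Xi_{il}|-|\Xi_{il}-t|)}\le\frac{e^2}L<\frac1D.$$
Given $\Xi$, draw the auxiliary coordinates of block $i$ from $\Lambda_{q_i}$, independently across blocks. With $P_\perp$ the projection onto $a^\perp$, take the $z$-coordinates to be
$$Z=P_\perp\Xi+ha.$$
This defines $K_h$. Clearly $a^TV=h$, and $V^\circ$ has a density on $a^\perp$.

Write a unit vector $v\perp a$ as $(v_A,w)$, so that $\sum_{ij}w_{ij}=0$. With $A$ denoting all auxiliary coordinates,
$$v^TV^\circ=v_A^TA+w^TG+t\sum_iw_{iI_i}.$$
Given $(G,I_1,\dots,I_m)$, the first term has mean zero, variance $\|v_A\|^2$, and fourth moment $3\|v_A\|^4$. The second has mean zero, variance $2\|w\|^2$, and fourth moment at most $24\|w\|^4$. The third is independent of the second and has mean zero. It is a sum of independent variables whose squared ranges total at most $4\|w\|^2$, so Hoeffding's inequality bounds its fourth moment by an absolute constant. These facts prove (a) and (b).

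Now let $|h|\le s$, and let $J_i$ be the omitted $z$-coordinate in block $i$. By Lemma 2(a), $(\Xi,J_1,\dots,J_m)$ has the same law as $(\Xi,I_1,\dots,I_m)$. Hence
$$G'=\Xi-t\sum_ie_{iJ_i}$$
has the law of $G$ and is independent of the uniform vector $J=(J_1,\dots,J_m)$. Since $t\,a^T\sum_ie_{iJ_i}=ts=h$,
$$Z=P_\perp G'+t\sum_ie_{iJ_i}.$$
The last sum is supported on omitted coordinates. The recorded part of $Z$ is therefore a fixed function of $(G',J)$, whose law is free of $h$. By Lemma 2(b), the law of the auxiliary records given $(\Xi,J)$ depends only on $J$. This proves (c). ∎

### Proof of Theorem 1

Take $m=L$ in Lemma 3, so that $s=1$ and there are $200D^2$ coordinates. Independently for $i=1,\dots,d$, draw $U_i$ uniformly from $[-1,1]$ and $V^{(i)}$ from $K_{U_i}$. Let $X$ consist of these vectors, padded with independent $N(0,1)$ coordinates that are always recorded. Let $a_i$ be the copy of $a$ belonging to $V^{(i)}$.

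Lemma 3(a) shows that $X$ has a density and that $E(X\mid U)=\Gamma U$. Lemma 3(b) gives $\operatorname{Var}(v^TX)\ge1/3$ for unit $v$. It also gives an absolute fourth-moment bound, because the copies are independent and centered. By Lemma 3(c), $(R,X_R)$ is independent of $U$. The mechanism ignores $Y$, so $Y\perp\!\!\!\perp X\mid U$ implies $Y\perp\!\!\!\perp(R,X)\mid U$. This proves part 1.

For part 2, let $Y\in\{-1,1\}^d$ have conditionally independent coordinates, with $E(Y_i\mid X)=U_i$ for $i\in I$ and $E(Y_i\mid X)=0$ otherwise. By (F), every dimension reduction subspace contains $a_i$ for $i\in I$. These vectors therefore span the central subspace. Moreover,
$$E(X\mid U_I)=\sum_{i\in I}U_ia_i,\qquad E(X\mid Y)=\frac13\sum_{i\in I}Y_ia_i,\qquad \Sigma a_i=\frac13a_i.$$
Thus linearity holds and SIR recovers the subspace. For every $I$, the response is uniform on $\{-1,1\}^d$ and independent of $(R,X_R)$. ∎

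### Proof of Theorem 2, Part 1

*Step 1: Moments of $Q_v$.* Put $K=\kappa^{1/4}+1$ and $\eta=1\wedge\varepsilon\sqrt p$. The $L^4$ norms of $v^T\tilde X$ and of each $X_j$ are at most $K$. We claim that
$$E\alpha_v^2\le16K^4,\qquad E\beta_v^2\le16K^4\eta^2.\tag{A.1}$$
This is immediate if $\varepsilon^2p>1$.

Otherwise, let $\mathcal F$ be the event $\sum_{j\in M}|v_j|\le1$, and let $\Delta=1_{\mathcal F}\sum_{j\in M}v_jX_j$. Then $\alpha_v=1_{\mathcal F}(v^T\tilde X-\Delta)^2$. Markov's inequality and (1) give
$$\Pr(\mathcal F^c\mid X,Y)\le\varepsilon\sum_{j\le p}|v_j|\le\eta.$$
On $\mathcal F$, the weights $|v_j|$, $j\in M$, total at most one. Jensen's inequality therefore gives, for $l\ge1$,
$$E(|\Delta|^l\mid X,Y)\le\varepsilon\sum_{j\le p}|v_j||X_j|^l.$$
In particular $E\Delta^4\le K^4$, which proves the first bound in (A.1).

Next,
$$(v^T\tilde X)^2-\alpha_v=1_{\mathcal F^c}(v^T\tilde X)^2+2(v^T\tilde X)\Delta-\Delta^2,$$
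so
$$|\beta_v|\le\eta(v^T\tilde X)^2+\varepsilon\sum_{j\le p}|v_j|\big(2|v^T\tilde X||X_j|+X_j^2\big).$$
Minkowski's and Hölder's inequalities give the second bound.

Let $\Upsilon$ and $\varsigma^2$ be bounds, uniform in $v$, for the absolute bias and the variance of $Q_v$ as an estimator of $v^T\Phi v$. By (2) and (A.1), we may take
$$(\Upsilon,\varsigma^2)=\begin{cases}(C\eta,\ C),&n\pi_0\le p,\\ \big(0,\ C(1+\eta^2/\pi_0)\big),&n\pi_0>p.\end{cases}$$

*Step 2: Estimation of $\Phi$.* The theorem is trivial for $n<k$, since the loss is at most $2d$. For $n\ge k$, Chebyshev's inequality shows that a group mean differs from $EQ_v$ by more than $x\varsigma(2k/n)^{1/2}$ with probability at most $x^{-2}$. The median can do so only if more than half of the group means do. Hence, for $x\ge4$,
$$\Pr\Big\{\max_{v\in\mathcal N}|\hat Q_v-EQ_v|>x\varsigma(2k/n)^{1/2}\Big\}\le9^{p+H}2^kx^{-k}\le(4/x)^k.$$

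A net of the stated size exists, and every symmetric matrix $S$ has operator norm at most $2\max_{\mathcal N}|v^TSv|$ (Vershynin 2012, lemmas 5.2 and 5.4). By the definition of $\hat\Phi$,
$$\|\hat\Phi-\Phi\|\le4\max_{\mathcal N}|\hat Q_v-v^T\Phi v|.$$
Integrating the tail bound gives
$$E\|\hat\Phi-\Phi\|^2\le C(\Upsilon^2+\varsigma^2p/n)\le C(p/n+\Psi).$$

*Step 3: Estimation of the subspace.* In terms of the blocks of $\Phi$,
$$\mu=EX=\Phi_{X\iota}\mathbf 1,\qquad B=(\Phi_{XX}-\mu\mu^T)^{-1}(\Phi_{X\iota}-\mu\mathbf 1^T\Phi_{\iota\iota}).$$
By (ii), $\|\hat B-B\|\le C\|\hat\Phi-\Phi\|$ whenever $\|\hat\Phi-\Phi\|\le c$.

Since $B$ has rank $d$, the $(d+1)$st singular value of $\hat B$ is at most $\|\hat B-B\|$. Thus $\|(I_p-\hat P)B\|\le2\|\hat B-B\|$. By (iii),
$$\|\hat P-P\|_F^2=2\|(I_p-\hat P)P\|_F^2\le8d\kappa^2\|\hat B-B\|^2.$$
Because the loss is bounded, in all cases
$$\|\hat P-P\|_F^2\le C\|\hat\Phi-\Phi\|^2.\tag{A.2}$$
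Step 2 completes the proof. ∎

### Proof of Theorem 2, Part 2

*Step 1: The mechanism.* Put $D=\max(6,\lceil1/\varepsilon\rceil)\le6/\varepsilon$ and $m=\lfloor p/(50D)\rfloor\ge1$. In Lemma 3,
$$s^2=\frac m{8D}\ge\frac p{800D^2}\ge c\,\varepsilon^2p.$$
With probability $\pi_0$, record everything. Otherwise, apply the mechanism of Lemma 3 to the first $25mD$ coordinates and record the rest. This mechanism is ordered and belongs to $\Pi(\varepsilon,\pi_0)$.

*Step 2: The regressions.* Let $r_0=p-25mD-d+1\ge p/4$ and $\sigma=1\wedge(s/2)$. Take the following variables to be independent:

- $W$, uniform on $[-1,1]^{r_0}$;
- $\xi$, with density $f_0(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$;
- $N,U_2,\dots,U_d$, each $N(0,1)$.

For $r\le r_0$ and $r\tau^2\le1$, let $\theta$ range over $\{-\tau,\tau\}^r\times\{0\}^{r_0-r}$. Put $h=\theta^TW+\sigma\xi$, draw $V\sim K_h$ given all these variables, and set
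$$X=(V+Na,\ W,\ U_2,\dots,U_d).$$
Let $\gamma_1=(a,-\theta,0)$, so that $U_1:=\gamma_1^TX=\sigma\xi+N$. Let $\gamma_2,\dots,\gamma_d$ be the coordinate vectors of $U_2,\dots,U_d$.

Obtain $Y_i^*$ by adding independent $N(0,1)$ noise to $U_i$. Fix points $y_1,\dots,y_{d+1}$ in distinct slices. Choose $i$ uniformly from $\{1,\dots,d\}$, and set $Y=y_i$ if $Y_i^*>0$ and $Y=y_{d+1}$ otherwise. With $F$ the standard normal distribution function,
$$\Pr(Y=y_i\mid X)=F(U_i)/d,\qquad i\le d.$$

We check that this law is in $\mathcal M$. The vector $X$ has a density, so (F) gives $\mathcal S_{Y|X}=\operatorname{Span}(\gamma_1,\dots,\gamma_d)$. The vector $W$ is centered and independent of $U$, and $V^\circ$ has conditional mean zero. Thus $E(X\mid U)=(U_1a,0,U_2,\dots,U_d)$, which proves (i).

For a unit vector $v=(v^\circ+v_aa,v_W,v_U)$ with $v^\circ\perp a$,
$$v^TX=v^{\circ T}V^\circ+v_aU_1+(v_W+v_a\theta)^TW+v_U^T(U_2,\dots,U_d)^T.$$
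These terms are uncorrelated and have bounded fourth moments. Since $\|\theta\|\le1$, their variances total at least $1/6$. This proves (ii).

For $i\le d$, the formula for $E(X\mid U)$ and the independence of the $U_i$ show that column $i$ of $B$ is
$$\frac{\operatorname{Cov}\{U_i,F(U_i)\}}{d\operatorname{Var}(U_i)}\,\gamma_i.$$
The coefficient is positive and continuous in $\sigma\in[0,1]$, hence bounded below. The $\gamma_i$ are orthogonal and have norm at least one. This proves (iii) for $\kappa$ large enough in terms of $d$.

*Step 3: Reduction to neighboring parameters.* Write $\operatorname{Hel}^2=\int(\sqrt{f_1}-\sqrt{f_2})^2$ for the squared Hellinger distance between densities $f_1$ and $f_2$. Suppose that whenever $\theta$ and $\theta'$ differ in one sign, the laws of a single record satisfy
$$n\operatorname{Hel}^2\le1/4.\tag{A.3}$$
The sample laws are then within total variation distance $1/2$. By Assouad's lemma (Tsybakov 2009, thm. 2.12), every estimator of the $r$ signs makes at least $r/4$ errors in expectation at some $\theta$.

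Let $e_j$ be the coordinate vector of $W_j$, and pad $a$ with zeros. Then $e_j^TPa=-\theta_j/(1+r\tau^2)$. Estimate the $j$th sign by that of $-e_j^T\hat Pa$. Each error contributes at least $\tau^2/4$ to the loss, so (A.3) implies
$$\sup_{\mathcal M}E\|\hat P-P\|_F^2\ge r\tau^2/16.\tag{A.4}$$

*Step 4: The Hellinger bound.* Fix neighbors $\theta$ and $\theta'$. Let $\mathcal E$ be the event $\max(|\theta^TW|,|\theta'^TW|)>s/2$. By Hoeffding's inequality,
$$\Pr(\mathcal E)\le4\exp\{-s^2/(8r\tau^2)\}.$$

Consider an experiment that reveals $W,N,U_2,\dots,U_d,Y_1^*,\dots,Y_d^*$ and the coin governing complete recording. It also reveals $h$ if the coin succeeds or $\mathcal E$ occurs.

The actual record can be simulated from this experiment by a rule common to $\theta$ and $\theta'$. If $h$ is revealed, draw $V$ from $K_h$ and run the mechanism. If not, then $|h|\le s$ under both parameters. In that case, draw $(R,V_R)$ from the common law in Lemma 3(c) and add $Na_R$ to the recorded values. Adding $Na$ does not affect $R$, because no decision uses the $z$-coordinates. It therefore suffices to bound the distance in the new experiment.

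When $h$ is not revealed, the two conditional laws agree. When it is revealed, the only factor involving $\theta$, given $W$, is the density $\chi(h-\theta^TW,\nu,y)$ of $(h,N,Y_1^*)$. Here
$$\chi(u,\nu,y)=\sigma^{-1}f_0(u/\sigma)\,\varphi(\nu)\,\varphi(y-u-\nu),$$
with $\varphi$ the standard normal density. The function $\sqrt\chi$ is absolutely continuous in $u$, and direct calculation gives
$$\int(\partial_u\sqrt\chi)^2=\frac5{2\sigma^2}+\frac14.$$
The two shifts differ by at most $2\tau$. The conditional squared distance is thus at most $4\tau^2$ times this integral, and
$$\operatorname{Hel}^2\le\frac{11\tau^2}{\sigma^2}\{\pi_0+\Pr(\mathcal E)\}.$$

*Step 5: Choice of $r$ and $\tau$.* If $n\pi_0\le1$, take $r=1$ and $\tau=\sigma/7$. Then $\mathcal E$ is empty and (A.3) holds. By (A.4), the risk is at least $c\sigma^2\ge c\Psi$.

If $n\pi_0>1$, take $r=r_0$ and
$$\tau^2=\min\Big\{\frac{\sigma^2}{132n\pi_0},\ \frac{\sigma^2}r,\ \frac{s^2}{8r\ell}\Big\}.$$
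Then $\Pr(\mathcal E)\le4e^{-\ell}\le2\pi_0$, and (A.3) holds. By (A.4), the risk is at least $c\{\Psi\wedge(\varepsilon^2p/\ell)\}$.

*Step 6: The full-data term.* Now let $W$ have $r=p-d$ coordinates, and take
$$X=(\theta^TW+N,\ W,\ U_2,\dots,U_d),\qquad U_1=N.$$
Define the response as before. Steps 2 and 3 apply with $a$ the first coordinate vector and no $V^\circ$. Even if $X$ and $Y^*$ are fully revealed, the calculation of Step 4 with density $\varphi(u)\varphi(y-u)$ gives $\operatorname{Hel}^2\le2\tau^2$. Taking $\tau^2=\min\{1/(8n),1/r\}$ gives the lower bound $c(1\wedge p/n)$. Averaging it with the bound of Step 5 proves the theorem. ∎

### Proof of Proposition 1

On the event $R=r$ with $r_J=\mathbf 1$,
$$\lambda_J=\frac{\pi(r\mid X,Y)}{\sum_{r':\,r'_{-J}=r_{-J}}\pi(r'\mid X,Y)}.$$
Every $r'$ in the sum satisfies $r'\le r$. By MAR, every term is a function of $(X_r,Y)$, so the weight is observable.

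Given $(X,Y,R_{-J})$, the weight has mean one and second moment at most $1/\lambda$. Each entry of $\Phi$ involves at most two predictors. Its weighted sample mean is therefore unbiased, with variance at most $\kappa/(n\lambda)$. Summing over entries and applying (A.2) completes the proof. ∎
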